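# Quasi-Analyticity and the Restart Length of GMRES for Singular Periodic Elliptic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider solving, by the restarted method GMRES($k$) in exact arithmetic, the consistent linear systems obtained by discretizing a second order elliptic operator $\mathcal A$ with periodic boundary conditions. The operator may be singular, nonsymmetric and indefinite, but its range and null space are assumed to intersect trivially. The discretization is assumed to be consistent, to satisfy the usual Sobolev estimates and to preserve the nullity.

Hayami and Sugihara [9] proved convergence when the symmetric part of the matrix is definite in its range. We show that definiteness can be dropped if the coefficients of $\mathcal A$ are analytic or, more generally, belong to a quasi-analytic Denjoy–Carleman class with a monotone weight. A single restart length, depending only on $\mathcal A$, then gives convergence for all consistent right hand sides on all sufficiently fine meshes, however large the lower order terms are. The rate which we obtain does depend on the mesh.

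Quasi-analyticity is the exact threshold among these classes. Each of the other classes contains a problem for which the required restart length tends to infinity, and exceeds $n/8$ for a difference scheme with $n$ points per direction, $n$ a multiple of 4. For rescalings of $-d^2/dx^2$ by a weight which is analytic and bounded above and below in a strip of half-width $\rho$, the worst-case restart length on fine meshes is exponential in $1/\rho$.

**Key words:** GMRES($k$) method – GCR($k$) method – singular systems – stagnation – restart length – quasi-analytic classes

**Mathematics Subject Classification:** 65F10, 65N22, 26E10, 35J15

## 1 Introduction

Consider a consistent linear system

$$A\boldsymbol x=\boldsymbol b,\qquad \boldsymbol b\in\mathcal R(A), \tag{1.1}$$

whose real square matrix may be singular and nonsymmetric, as happens for convection-diffusion equations with periodic boundary conditions.

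For GMRES [15] without restarts, the condition for convergence is known. The method solves every system (1.1) exactly when $\mathcal R(A)\cap\mathcal N(A)=\{\mathbf 0\}$. Sufficiency is due to Brown and Walker [2], and necessity to Hayami and Sugihara [9].

For restarted methods, Hayami and Sugihara, extending [6], use the stronger condition that the symmetric part of $A$ be definite in $\mathcal R(A)$. It is necessary and sufficient for GCR($k$), and sufficient for GMRES($k$). They verify it for the periodic problem $u''+\beta u'=f$ with constant $\beta$. It can fail when $\beta$ varies (Section 4.1). One may then still take $k=\operatorname{rank}A$, but the purpose of restarting is to store a fixed number of vectors. The question is therefore whether a restart length *independent of the mesh* exists without definiteness.

As for indefinite matrices, GMRES($k$) converges if some polynomial in $A$ of degree at most $k$, without constant term, has a definite symmetric part [8, 18]. Simoncini and Szyld [16] give conditions under which polynomials of low degree have this property. Stagnation is characterized algebraically in [7, 17]. Bounds based on eigenvalues [15], or on the field of values with a disk removed [5, 4], yield restart lengths which depend on the condition number, and this grows as the mesh is refined. The results of [1, 13] concern bounded operators, such as those produced by operator preconditioning. We know of no earlier mesh-independent bound for unpreconditioned problems with arbitrary lower order terms.

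In this paper, we answer the question for the operators

$$\mathcal Au=-\sum_{i,j=1}^d\partial_i(a_{ij}\partial_ju)+\sum_{i=1}^d b_i\partial_iu+cu \tag{1.2}$$

on the torus $(\mathbf R/2\pi\mathbf Z)^d$. Here $u$ takes values in $\mathbf R^p$, the $a_{ij}$ are scalar functions forming a symmetric positive definite matrix, and $b_i,c$ are $p\times p$ matrices. All coefficients are real and smooth. Throughout, we assume the counterpart of the condition for full GMRES,

$$\mathcal R(\mathcal A)\cap\mathcal N(\mathcal A)=\{0\}, \tag{1.3}$$

which includes the nonsingular case.

The answer depends on the regularity of the coefficients. For a sequence $1\le\mu_1\le\mu_2\le\cdots$, let $\mathcal C\{\mu\}$ be the class of smooth functions $g$ such that, for some $K$,

$$\|\partial^\gamma g\|_\infty\le K^{j+1}j!\,\mu_j^{\,j}\qquad(|\gamma|=j\ge1).$$

By the Denjoy–Carleman theorem [10, Section 1.3], this class is quasi-analytic exactly when

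$$\sum_{j\ge1}\frac1{j\mu_j}=\infty. \tag{1.4}$$

Thus (1.4) holds for analytic functions ($\mu_j=1$) and fails for the Gevrey classes ($\mu_j=j^\epsilon$, $\epsilon>0$).

For the admissible discretizations defined in Section 2.2, we prove that all problems with coefficients in $\mathcal C\{\mu\}$ have a bounded restart length on fine meshes if and only if (1.4) holds (Theorem 3.9). Under (1.4), one fixed polynomial preconditioner even restores the definiteness condition of [9]. These results concern convergence for all right hand sides. They do not assert that convergence is fast or that the restart length is small, and Theorem 3.10 shows that it can be very large.

The main step is to show that a function on which GMRES stagnates must be as regular as the coefficients (Theorem 3.3). We use a commutator expansion in the manner of Nelson [12] and an estimate of Kotake–Narasimhan type [11]. Stagnation is then excluded by Carleman's uniqueness argument [3], as in the theory of quasi-analytic vectors [14]. We prove the versions of these tools which we need.

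Section 2 reduces the question to one about $\mathcal A$, Section 3 answers it, and Section 4 returns to the boundary value problems of [9]. Rounding errors are not considered.

We use the following notation.

$\mathcal R(X)$, $\mathcal N(X)$: the range and the null space of $X$.

$M(X):=(X+X^{\mathrm T})/2$.

$(\cdot,\cdot)$, $\|\cdot\|$: the Euclidean or $L^2$ inner product and norm.

$\|u\|_s:=\|(1-\Delta)^{s/2}u\|$: the norm of the Sobolev space $H^s$.

$|u|_s:=\max_{|\alpha|=s}\|\partial^\alpha u\|$.

## 2 GMRES($k$) on discretized elliptic problems

### 2.1 GMRES($k$)

One cycle of GMRES($k$) replaces the residual $r\in\mathcal R(A)$ by the vector $r^+$ of least norm in $r+\operatorname{span}\{Ar,\dots,A^kr\}$. We say that the method *converges* if the residuals tend to zero for all $\boldsymbol b\in\mathcal R(A)$ and all initial guesses. Let $k_*(A)$ be the least such $k$.

We recall Theorems 2.14 and 3.10 of [9].

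**Theorem 2.1** *If $M(A)$ is definite in $\mathcal R(A)$, then GMRES($k$) converges. GCR($k$) converges without breakdown, for all $\boldsymbol b\in\mathcal R(A)$ and all initial guesses, if and only if $M(A)$ is definite in $\mathcal R(A)$.*

The next lemma is also well known; cf. [7, 8].

**Lemma 2.2**

1. *Let $f$ be a real polynomial with $f(0)=0$ and $\deg f\le k$. If $M(f(A))$ is positive definite in $\mathcal R(A)$, then GMRES($k$) converges, and for $r\neq0$*
$$\|r^+\|^2\le\|r\|^2-\frac{(f(A)r,r)^2}{\|f(A)r\|^2}. \tag{2.1}$$
2. *If $0\ne r\in\mathcal R(A)$ and $(A^jr,r)=0$ for $1\le j\le k$, then $k_*(A)>k$.*

*Proof.* The right hand side of (2.1) is $\min_t\|r-tf(A)r\|^2$, and its maximum on the unit sphere of $\mathcal R(A)$ is less than 1. In the second case, $r^+=r$ for every restart length up to $k$. □

### 2.2 A framework for the discretization

We use the following standard facts. The operator $\mathcal A$, with domain $H^2$, has compact resolvent and Fredholm index zero. Its range is $\mathcal N(\mathcal A^*)^\perp$. If $\mathcal Au$ or $\mathcal A^*u$ is smooth, so is $u$. By (1.3), the part $\mathcal A_1$ of $\mathcal A$ in $\mathcal R(\mathcal A)$ is invertible. It corresponds to the block $A_{11}$ of [9].

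Let $h=2\pi/n$. Let $X_h$ be a space of $\mathbf R^p$-valued trigonometric polynomials, spanned by products of sines and cosines, which contains all modes of degree less than $n/2$ in each variable and none of degree greater than $n/2$. Let $P_h$ be the orthogonal projection onto $X_h$. Functions on the uniform grid of width $h$, with the Euclidean inner product multiplied by $h^d$, are identified isometrically with such a space by the real discrete Fourier transform.

We call a family of linear maps $A_h:X_h\to X_h$ an *admissible discretization* of $\mathcal A$ if the following hold for small $h$, all integers $s\ge0$ and all $u\in X_h$, with $C_s$ independent of $h$.

(D1) $\|A_hu\|_s\le C_s\|u\|_{s+2}$ and $\|u\|_{s+2}\le C_s(\|A_hu\|_s+\|u\|)$.

(D2) $\|(A_h-A_h^{\mathrm T})u\|_s\le C_s\|u\|_{s+1}$.

(D3) $A_hv\to\mathcal Av$ in $L^2$ as $h\to0$, for each trigonometric polynomial $v$.

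(D4) $\dim\mathcal N(A_h)=\dim\mathcal N(\mathcal A)$.

For instance, let $D_i^\pm$ be the forward and backward difference quotients, and let

$$A_h=-\sum_{i,j}D_i^-a_{ij}D_j^++\sum_i(b_{i,h}^+D_i^++b_{i,h}^-D_i^-)+c_h, \tag{2.2}$$

where the coefficients converge in $C^\infty$, with $b_{i,h}^++b_{i,h}^-\to b_i$ and $c_h\to c$. This covers central, upwind and exponentially fitted differences.

The schemes (2.2) satisfy (D1)–(D3). Indeed, on $X_h$ the norm $\|u\|_s$ is uniformly equivalent to $\sum_{|\alpha|\le s}\|(D^+)^\alpha u\|$, and the first sum in (2.2) is symmetric. The discrete product rule gives (D2) and the first half of (D1), and Taylor's formula gives (D3). Next, ellipticity gives $\|w\|_1^2\le C(A_hw,w)+C'\|w\|^2$. Take $w=(D^+)^\alpha u$ with $|\alpha|=s+1$, commute $A_h$ with $(D^+)^\alpha$, and sum by parts once. The result is
$$\|u\|_{s+2}^2\le C(\|A_hu\|_s+\|u\|_{s+1})\|u\|_{s+2},$$
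and interpolation gives the second half of (D1).

**Lemma 2.3** *For an admissible discretization the following hold, where limits are taken along any sequence $h\to0$.*

1. *If $u_h\in X_h$ and $u_h\to u$ in $H^{s+2}$, then $A_hu_h\to\mathcal Au$ in $H^s$.*
2. *If $u_h\in\mathcal R(A_h)$ and $u_h\to u$ in $L^2$, then $u\in\mathcal R(\mathcal A)$.*
3. *For even $k\geq 2$ there are $c_k,C_k'>0$, independent of $h$, such that $(A_h^ku,u)\ge c_k\|u\|_k^2-C_k'\|u\|^2$ on $X_h$.*

*Proof.* 1. For a trigonometric polynomial $v$, $A_hv$ converges in $L^2$ and is bounded in every $H^s$, so it converges in every $H^s$. The assertion follows by density and (D1).

2. If $A_h^{\mathrm T}y=0$, then (D1) and (D2) give $\|y\|_2\le C\|y\|_1$, and hence $\|y\|_2\le C^2\|y\|$. Orthonormal bases of $\mathcal N(A_h^{\mathrm T})$ therefore converge in $L^2$ along a subsequence. By (D3) the limits lie in $\mathcal N(\mathcal A^*)$, and by (D4) they form a basis of it. They are orthogonal to $u$.

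3. Let $k=2m$. Iterating (D1) gives $\|u\|_k\le C(\|A_h^mu\|+\|u\|_{k-2})$. A telescoping sum, with (D1) and (D2), gives $\|(A_h^{\mathrm T})^mu-A_h^mu\|\le C\|u\|_{k-1}$. Thus
$$(A_h^ku,u)=(A_h^mu,(A_h^{\mathrm T})^mu)\ge\tfrac12\|A_h^mu\|^2-C\|u\|_{k-1}^2,$$
and interpolation completes the proof. □

**Remark** Without (D4), the proof of part 2 shows that $\dim\mathcal N(A_h)\le\dim\mathcal N(\mathcal A)$ for small $h$. In particular, (D4) is automatic when $\mathcal A$ is nonsingular.

### 2.3 Reduction to the differential operator

Call a real polynomial $g$ *positive for $\mathcal A$* if $g(0)=0$ and

$$(g(\mathcal A)u,u)\ge\|u\|^2\quad\text{for all smooth }u\in\mathcal R(\mathcal A). \tag{2.3}$$

Since $\mathcal N(\mathcal A^*)$ is a finite-dimensional space of smooth functions, (2.3) extends by density to $H^{2\deg g}\cap\mathcal R(\mathcal A)$.

**Theorem 2.4** *Let $g$ be positive for $\mathcal A$, and let $k=2\deg g+2$. For every admissible discretization there are $\delta,\theta>0$ such that, with $f(z)=g(z)+\delta z^k$, the following hold for all small $h$. The matrix $M(f(A_h))$ is positive definite in $\mathcal R(A_h)$, and every cycle of GMRES($k$) satisfies*

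$$\|r^+\|^2\le(1-\theta h^{2k})\|r\|^2\qquad(r\in\mathcal R(A_h)). \tag{2.4}$$

*Proof.* Let $\delta=1/(2C_k')$ and $\eta=\delta c_k/2$. We claim that, for small $h$,
$$(g(A_h)u,u)\ge\tfrac12\|u\|^2-\eta\|u\|_k^2\qquad(u\in\mathcal R(A_h)).$$
Otherwise this fails along a sequence $u_h$ with $\|u_h\|_k=1$. A subsequence converges in $H^{k-2}$. By Lemma 2.3, the limit $u$ lies in $\mathcal R(\mathcal A)$ and satisfies $(g(\mathcal A)u,u)\le\frac12\|u\|^2-\eta$, contrary to (2.3).

Adding $\delta$ times the inequality in part 3 of Lemma 2.3, we obtain $(f(A_h)u,u)\ge\eta\|u\|_k^2$ on $\mathcal R(A_h)$. Also, $\|f(A_h)u\|\le C\|u\|_{2k}\le C'h^{-k}\|u\|_k$ on $X_h$. Now (2.1) gives (2.4). □

**Theorem 2.5** *Suppose that a smooth $r\in\mathcal R(\mathcal A)$, $r\ne0$, satisfies $(\mathcal A^jr,r)=0$ for $1\le j\le2k$. Then, for every admissible discretization, $k_*(A_h)>k$ for all small $h$.*

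*Proof.* The functions $\mathcal Ar,\dots,\mathcal A^kr$ are linearly independent. Otherwise, since $\mathcal A_1$ is injective, $g(\mathcal A)r=0$ for a polynomial with $\deg g<k$ and $g(0)\ne0$. But $(g(\mathcal A)r,r)=g(0)\|r\|^2$.

For $\tau\in\mathbf R^k$, let $v(\tau)=r+\sum_i\tau_i\mathcal A^ir$ and $Q_j(\tau)=(\mathcal A^jv(\tau),v(\tau))$ for $1\le j\le k$. Then $Q(0)=0$ and
$$\frac{\partial Q_j}{\partial\tau_i}(0)=(\mathcal A^{i+j}r,r)+(\mathcal A^jr,\mathcal A^ir)=(\mathcal A^jr,\mathcal A^ir),$$
which is a nonsingular Gram matrix.

Write $r=\mathcal Aw$ with $w$ smooth, and let $r_h=A_hP_hw$. Define $v_h$ and $Q_h$ in the same way from $A_h$ and $r_h$. By Lemma 2.3, the coefficients of the quadratic map $Q_h$ tend to those of $Q$. The implicit function theorem gives zeros $\tau_h\to0$ of $Q_h$. Since $v_h(\tau_h)\in\mathcal R(A_h)$ and $v_h(\tau_h)\to r\ne0$, Lemma 2.2 applies. □

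## 3 Convergence analysis in terms of the coefficients

### 3.1 Regularity of stagnating functions

Let $\mathcal B=\mathcal A^*$, and write both operators in the form $\sum_{|\alpha|\le2}g_\alpha\partial^\alpha$. For $K,\Lambda,m\ge1$, we say that $H(K,\Lambda,m)$ holds if the eigenvalues of $(a_{ij})$ are at least $1/K$, and the coefficients of both operators satisfy

$$\|\partial^\gamma g_\alpha\|_\infty\le K\,|\gamma|!\,\Lambda^{|\gamma|+2-|\alpha|}\qquad(|\gamma|\le2m).$$

Matrices are measured in the spectral norm.

In this subsection the torus may have any period. **All constants depend only on $d$ and $K$**, and not on $p$, $m$ or the period.

**Lemma 3.1** *Assume $H(K,1,m)$. Let $1\le l\le m$ and $Y\ge l$, and let $v$ be smooth with $\|\mathcal A^jv\|\le SY^{2j}$ for $0\le j\le l$. Then, with a constant $E\ge1$,*
$$|v|_s\le S(EY)^s\qquad(0\le s\le2l).$$

*Proof.* For smooth $w$ we have

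$$|w|_1^2\le|w|_2\|w\|,\qquad |w|_2\le C_0(\|\mathcal Aw\|+\|w\|). \tag{3.1}$$

The first inequality is an integration by parts. The second follows from the first, ellipticity and the identity
$$(\mathcal A\partial_iw,\partial_iw)=-(\mathcal Aw,\partial_i^2w)+([\mathcal A,\partial_i]w,\partial_iw).$$

We prove by induction on $s$ that
$$|\mathcal A^jv|_s\le SY^{2j}(EY)^s\qquad\text{whenever }2j+s\le2l.$$
The case $s=0$ is the hypothesis. If $s=1$, then $j+1\le l$, and (3.1) gives the claim provided that $E^2\ge2C_0$.

Let $s\ge2$, $|\alpha|=s-2$ and $w=\mathcal A^jv$. By (3.1),
$$|\partial^\alpha w|_2\le C_0\bigl(|\mathcal Aw|_{s-2}+|w|_{s-2}+\|[\mathcal A,\partial^\alpha]w\|\bigr).$$
By induction, each of the first two terms is at most $E^{-2}SY^{2j}(EY)^s$. In the commutator, $\nu\ge1$ derivatives fall on a coefficient and at most $s-\nu$ fall on $w$. Since $\binom{s-2}{\nu}\nu!\le(2Y)^\nu$, its norm is at most
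$$C\,SY^{2j}(EY)^s\sum_{\nu\ge1}(2/E)^\nu .$$
The induction closes if $E$ is large enough. □

The next lemma compares the powers of $\mathcal A$ and $\mathcal B$. Define $T_0=I$ and $T_{l+1}=\mathcal BT_l-T_l\mathcal A$. Induction on $i$ gives

$$\mathcal B^i=\sum_{l=0}^i\binom il T_l\,\mathcal A^{i-l}. \tag{3.2}$$

**Lemma 3.2** *Assume $H(K,1,m)$. With a constant $C_1\ge1$, for $1\le l\le m$ and smooth $v$,*
$$\|T_lv\|\le C_1^{\,l}\max_{0\le s\le l}\,l^{2l-s}|v|_s .$$

*Proof.* Both $\mathcal A$ and $\mathcal B$ differ from $P=-\sum a_{ij}\partial_i\partial_j$ by operators of order at most one. Since $P$ has scalar coefficients, commutation with $P$ raises the order by at most one. Hence, by induction, $T_l$ has order at most $l$.

On the other hand, $T_l$ is a signed sum of at most $C^l$ products $g_1\partial^{\alpha_1}\cdots g_l\partial^{\alpha_l}$, where $|\alpha_i|\le2$ and each $g_i$ is a coefficient of $\mathcal A$ or $\mathcal B$. Apply such a product to $v$ and expand by the Leibniz rule. There are at most $4^l$ ways of choosing which derivatives fall on $v$. If $s$ of them do, the remaining $\nu\le2l-s$ are distributed among the $g_i$. The norms of the resulting coefficients add up to at most
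$$\sum_{\nu_1+\dots+\nu_l=\nu}\frac{\nu!}{\nu_1!\cdots\nu_l!}\prod_{i=1}^lK\nu_i!
=K^l\,l(l+1)\cdots(l+\nu-1)\le K^l(3l)^{2l-s}.$$
In the total sum the terms with $s>l$ cancel, because $T_l$ has order at most $l$. The other terms give the stated bound. □

**Theorem 3.3** *There is $C_*=C_*(d,K)\ge2$ with the following property. Assume $H(K,\Lambda,m)$, and let $u$ be smooth with $\|u\|=1$ and $(\mathcal A^{2i}u,u)\le1$ for $1\le i\le m$. Then*
$$\|\mathcal A^mu\|\le(C_*m\Lambda)^{2m}.$$

*Proof.* Dilating the torus by the factor $\Lambda$, dividing $\mathcal A$ by $\Lambda^2$ and normalizing $u$ again, we may assume that $\Lambda=1$. Let $C_*=3eC_1E$, $Y=C_*m$ and
$$S=\max_{0\le i\le m}\|\mathcal A^iu\|/Y^{2i}.$$
It suffices to show that $S\le1$. Suppose that $S>1$. Then the maximum is attained at some $i\ge1$.

For $1\le l\le i$, Lemma 3.1 applies to $v=\mathcal A^{i-l}u$, with $SY^{2i-2l}$ in place of $S$. Since $EY\ge l$, Lemma 3.2 gives
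$$\|T_l\mathcal A^{i-l}u\|\le C_1^{\,l}\,l^l(EY)^l\,SY^{2i-2l}=\Bigl(\frac{C_1El}{Y}\Bigr)^l\|\mathcal A^iu\|.$$
From (3.2) and $\binom il\le(em/l)^l$, we obtain
$$\|\mathcal B^iu-\mathcal A^iu\|\le\sum_{l\ge1}3^{-l}\|\mathcal A^iu\|=\tfrac12\|\mathcal A^iu\|.$$
Therefore
$$(\mathcal A^{2i}u,u)=(\mathcal A^iu,\mathcal B^iu)\ge\tfrac12\|\mathcal A^iu\|^2>\tfrac12Y^{4i}>1,$$
contrary to the hypothesis. □

**Remark** The linear dependence of $C_*m\Lambda$ on $m$ is essential below. With $m^{1+\epsilon}$ in place of $m$, the argument would fail even for analytic coefficients.

### 3.2 Convergence theorem for quasi-analytic coefficients

Let $\Omega$ be the set of $z\in\mathbf C$ for which $\mathcal A_1+z$ is invertible, and let $\Gamma(z)=\|(\mathcal A_1+z)^{-1}\|$. The complement of $\Omega$ is discrete, so $\Omega$ is connected. By (1.3), $0\in\Omega$.

**Lemma 3.4** *Assume $H(K,\Lambda_i,i)$ for $1\le i\le m$, and let $Y_i=C_*i\Lambda_i$. If no polynomial of degree at most $2m$ is positive for $\mathcal A$, then there is a holomorphic function $F_m$ on $\Omega$ such that $F_m(0)=1$ and, for $z\ne0$,*

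$$|F_m(z)|\le1+|z|\Gamma(z),\qquad |F_m(z)|\le|z|\Gamma(z)\Bigl(\frac{Y_i^2}{|z|}\Bigr)^i\quad(1\le i\le m). \tag{3.3}$$

*Proof.* As in [7], consider the set of vectors $\bigl((\mathcal A^ju,u)\bigr)_{j=1}^{2m}\in\mathbf R^{2m}$, where $u\in\mathcal R(\mathcal A)$ is smooth and $\|u\|=1$. Its closed convex hull contains the origin. Otherwise some linear functional would be at least 1 on the set, and its coefficients would define a positive polynomial.

A convex combination with weights $t_1,\dots,t_N$ and functions $u_1,\dots,u_N$ is realized by the single unit function $(\sqrt{t_1}u_1,\dots,\sqrt{t_N}u_N)$ for the direct sum of $N$ copies of $\mathcal A$. This sum is again of the form (1.2), with the same $K$, $\Lambda_i$ and $\Gamma$. We keep the notation $\mathcal A$ for it.

Thus, for each $\epsilon\in(0,1)$, we have a smooth unit function $u$ in the range with $|(\mathcal A^ju,u)|\le\epsilon$ for $1\le j\le2m$. Theorem 3.3, whose constant does not depend on $p$, gives $\|\mathcal A^iu\|\le Y_i^{2i}$ for $1\le i\le m$. Let
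$$F(z)=1-z\bigl((\mathcal A_1+z)^{-1}u,u\bigr)=\bigl((\mathcal A_1+z)^{-1}\mathcal Au,u\bigr).$$
Then $F(0)=1$ and $|F(z)|\le1+|z|\Gamma(z)$. Moreover,
$$F(z)=-\sum_{j=1}^{i-1}\frac{(\mathcal A^ju,u)}{(-z)^j}+\frac{\bigl((\mathcal A_1+z)^{-1}\mathcal A^iu,u\bigr)}{(-z)^{i-1}}\qquad(1\le i\le m).$$
By Montel's theorem, these functions converge locally uniformly along a sequence $\epsilon\to0$. The limit has the required properties. □

The following is a finite form of Carleman's uniqueness argument [3].

**Lemma 3.5** *Let $1\le Y_1\le\dots\le Y_m$. Let $G$ be holomorphic on $\operatorname{Re}\zeta\ge0$, with $|G|\le1$ there, and with $|G(\zeta)|\le(Y_i/|\zeta|)^{2i}$ on the imaginary axis for $1\le i\le m$. Then*
$$|G(x)|\le\exp\Bigl(-\frac xe\sum_{i=1}^m\frac1{Y_i}\Bigr)\qquad(0<x\le1).$$

*Proof.* On the imaginary axis, $\log|G(\zeta)|\le-2\,\#\{i:eY_i\le|\zeta|\}$. Since $G$ is bounded, $\log|G|$ is dominated by the Poisson integral of its boundary values. Hence
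$$\log|G(x)|\le-\frac4\pi\sum_{i=1}^m\arctan\frac{x}{eY_i}.$$
Finally, $\arctan t\ge\pi t/4$ on $[0,1]$. □

We also need the inequality

$$|\lambda+\xi^2|\ge(\operatorname{Re}\xi)\sqrt{|\xi|^2+\lambda}\qquad(\lambda\ge0,\ \operatorname{Re}\xi>0). \tag{3.4}$$

It holds because the two factors $|\xi\pm\mathrm i\sqrt\lambda|$ are at least $\operatorname{Re}\xi$, and their squares add up to $2(|\xi|^2+\lambda)$.

**Theorem 3.6** *Let $\mathcal A$ satisfy (1.3), and let its coefficients belong to a class $\mathcal C\{\mu\}$ satisfying (1.4). Then some polynomial is positive for $\mathcal A$. Consequently there is an integer $k$, depending only on $\mathcal A$, for which the conclusions of Theorem 2.4 hold. In particular, for every admissible discretization, GMRES($k$) converges for all small $h$.*

*Proof.* Let $K_0\ge1$ be a constant for the coefficients of (1.2) in the definition of $\mathcal C\{\mu\}$, which also bounds the coefficients themselves. Let $\Lambda_i=2K_0\mu_{2i+1}$. Each $g_\alpha$ is a signed sum of these coefficients or their transposes and, only when $|\alpha|\le1$, of their first derivatives. For $j\le2i$,
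$$K_0^{j+2}(j+1)!\,\mu_{j+1}^{\,j+1}\le K_0\,j!\,\Lambda_i^{j+1}.$$
Hence $H(K,\Lambda_i,i)$ holds for all $i$ with one $K$. The numbers $Y_i=C_*i\Lambda_i$ increase, and $\sum1/Y_i=\infty$ by (1.4) and the monotonicity of $\mu$.

Next, we bound the resolvent. For a complex unit function $u\in H^2$ we have $(\mathcal Au,u)=\lambda+\vartheta$, where $\lambda\ge0$ comes from the principal part and $|\vartheta|\le C(1+\sqrt\lambda)$. Let $\omega=2C+1$. For $\operatorname{Re}\xi\ge\omega$, (3.4) gives $|(\mathcal Au,u)+\xi^2|\ge|\xi|$. Thus $\xi^2\in\Omega$ and $\Gamma(\xi^2)\le1/|\xi|$.

Suppose that no polynomial is positive for $\mathcal A$. Then Lemma 3.4 provides $F_m$ for every $m$. By (3.3), the function
$$G(\zeta)=\frac{F_m\bigl((\zeta+\omega)^2\bigr)}{2(\zeta+\omega)}$$
satisfies the hypotheses of Lemma 3.5. Since $\sum1/Y_i=\infty$, it follows that $F_m\to0$ on the interval $(\omega^2,(\omega+1)^2)$.

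The $F_m$ are locally uniformly bounded on $\Omega$, so a subsequence converges to a holomorphic function. This function vanishes on an interval, and hence on the connected set $\Omega$. This contradicts $F_m(0)=1$. □

**Remark 1** Write the polynomial of Theorem 2.4 as $f(z)=zq(z)$. Then $\mathcal R(f(A_h))=\mathcal R(A_h)$. By Theorem 2.1, GCR($l$) with the fixed right preconditioner $q(A_h)$ converges without breakdown for every $l\ge0$ and all small $h$.

**Remark 2** If in addition $\mathcal N(A_h)=\mathcal N(A_h^{\mathrm T})$, then $\operatorname{span}\{A_hr,\dots,A_h^kr\}$ depends only on the $\mathcal R(A_h)$ component of $r$. Hence (2.4) holds for this component, and the residuals tend to the least squares residual for inconsistent systems as well.

### 3.3 Necessity of quasi-analyticity

For a smooth positive periodic function $W=e^{2V}$ of $x=x_1$, consider the scalar operator

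$$\mathcal A_W=W^{1/2}(-\Delta)W^{-1/2}=-\Delta+2V'\partial_1+V''-V'^2. \tag{3.5}$$

It is similar to $-\Delta$, so it has nullity one and satisfies (1.3). Its range consists of the functions $W^{1/2}u$ with $u$ of mean zero. With $\Delta_h=\sum D_i^-D_i^+$, the scheme

$$A_h=W^{1/2}(-\Delta_h)W^{-1/2} \tag{3.6}$$

is admissible. Indeed, it has nullity one, and it is of the form (2.2) with $b_{1,h}^\pm=\pm(1-e^{V(x)-V(x\pm h)})/h$ and $c_h=-e^V\Delta_he^{-V}$. All functions below depend only on $x_1$, so we write the computations for $d=1$.

Let $t=3+2\sqrt2$. Define odd $2\pi$-periodic step functions $U$ and $Z$ by
$$(U,Z)=(1,t)\ \text{ on }(0,\pi/2),\qquad (U,Z)=(t,1)\ \text{ on }(\pi/2,\pi).$$
Their jumps at the points $l\pi/2$, $l=0,1,2,3$, are
$$(U_l)=(2,\ t-1,\ -2t,\ t-1),\qquad (Z_l)=(2t,\ 1-t,\ -2,\ 1-t).$$
We extend these sequences periodically. The number $t$ is chosen so that

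$$\sum_{l=0}^3U_lZ_l=8t-2(t-1)^2=0. \tag{3.7}$$

**Lemma 3.7** *Let $\varphi,\psi$ be real even smooth functions on $\mathbf R$ which decay exponentially together with all their derivatives. Let $u=U*\varphi$ and $y=Z*\psi$. Suppose that $y=Wu$ with $W$ smooth, positive and periodic, and that $\varphi*\psi$ has a zero of order at least $2J$ at every nonzero multiple of $\pi/2$. Then $r=W^{1/2}u$ lies in $\mathcal R(\mathcal A_W)$, and $(\mathcal A_W^jr,r)=0$ for $1\le j\le J$.*

*Proof.* Since $u$ is odd, $r$ lies in the range. Let $L=-d^2/dx^2$. We have $u'=\sum_{l\in\mathbf Z}U_l\,\varphi(\cdot-l\pi/2)$, and similarly for $y'$. Therefore
$$(\mathcal A_W^jr,r)=(L^ju,y)=(L^{j-1}u',y')=\sum_{l=0}^3\sum_{l'\in\mathbf Z}Z_lU_{l'}\,\bigl(L^{j-1}(\varphi*\psi)\bigr)\Bigl(\frac{(l-l')\pi}2\Bigr).$$
The terms with $l\ne l'$ vanish by hypothesis, and the others cancel by (3.7). □

**Theorem 3.8** *If (1.4) fails, there is $W$ such that the coefficients of $\mathcal A_W$ belong to $\mathcal C\{\mu\}$ and the following hold.*

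1. *For every admissible discretization, $k_*(A_h)\to\infty$ as $h\to0$.*
2. *For the scheme (3.6), $k_*(A_h)>n/8$ whenever $n$ is a multiple of 4.*

*Proof.* Let $\nu_1=\nu_2=1$ and $\nu_j=\min(j,\mu_{j-2})$ for $j\ge3$. This sequence is nondecreasing, and $\sum1/(j\nu_j)<\infty$. Choose $\epsilon$ so that the numbers $w_j=\epsilon/(j\nu_j)$ add up to $\pi/4$.

Let $\varphi$ be the infinite convolution of the uniform probability densities on $[-w_j/2,w_j/2]$. By [10, Theorem 1.3.5], $\varphi$ is a smooth even probability density supported in $[-\pi/8,\pi/8]$, and $|\varphi^{(j-1)}|\le2^{j-1}/(w_1\cdots w_j)$. Its distribution function $\Phi$ therefore satisfies

$$|\Phi^{(i)}|\le i!\,(2\nu_j/\epsilon)^i\qquad(1\le i\le j). \tag{3.8}$$

Take $\psi=\varphi$. Then $y=tu$ for $|x|\le3\pi/8$, and $y=u/t$ for $|x-\pi|\le3\pi/8$. It follows that $y=Wu$, where $W$ is the even periodic function given on $[0,\pi]$ by
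$$W(x)=\frac{t-(t-1)\Phi(x-\pi/2)}{1+(t-1)\Phi(x-\pi/2)}.$$
Thus $V=\frac12\log W$ is an analytic function of $\Phi\in[0,1]$, and is constant near $0$ and $\pi$. Faà di Bruno's formula and (3.8) give $|V^{(j)}|\le C^{j+1}j!\,\nu_j^{\,j}$. Since $\nu_{j+2}^{\,j+2}\le(j+2)^2\mu_j^{\,j}$, both $V'$ and $V''$ belong to $\mathcal C\{\mu\}$. So does $V'^2$, by the Leibniz rule and the monotonicity of $\mu$.

The function $\varphi*\varphi$ is supported in $[-\pi/4,\pi/4]$. Hence Lemma 3.7 holds for every $J$, and Theorem 2.5 gives part 1.

For part 2, sample $u$, $y$ and $r=W^{1/2}u$ on the grid $h\mathbf Z$. Since $u$ is odd, $0\ne r\in\mathcal R(A_h)$. On the periodic grid,
$$D^+u=\sum_{l=0}^3U_l\varphi_l,\qquad D^+y=\sum_{l=0}^3Z_l\varphi_l,$$
where $\varphi_l$ is the translate by $l\pi/2$ of $h^{-1}\int_x^{x+h}\varphi$. As $4$ divides $n$, the $\varphi_l$ are grid translates of one another. Their supports are more than $\pi/4-h$ apart, while $\Delta_h^{j-1}$ enlarges a support by at most $(j-1)h$ on each side. Hence, for $jh\le\pi/4$, that is, for $j\le n/8$,
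$$(A_h^jr,r)=\bigl((-\Delta_h)^{j-1}D^+u,D^+y\bigr)=\bigl((-\Delta_h)^{j-1}\varphi_0,\varphi_0\bigr)\sum_{l=0}^3U_lZ_l=0.$$
Lemma 2.2 completes the proof. □

Theorems 3.6 and 3.8 and Lemma 2.2 combine as follows.

**Theorem 3.9** *Let $d\ge1$ and $1\le\mu_1\le\mu_2\le\cdots$. Consider all periodic operators (1.2) which satisfy (1.3) and have coefficients in $\mathcal C\{\mu\}$, together with their admissible discretizations. The following are equivalent.*

(C1) *For each such operator and discretization, GMRES($k$) converges for all small $h$ with some $k$ independent of $h$.*

(C2) *For each such operator and discretization, there is a polynomial $q$, independent of $h$, such that $M(A_hq(A_h))$ is positive definite in $\mathcal R(A_h)$ for all small $h$.*

(C3) *$\sum1/(j\mu_j)=\infty$, that is, $\mathcal C\{\mu\}$ is quasi-analytic.*

**Remark** For $d=1$, the matrix (3.6) has order $n$, so Theorem 3.8 requires a fixed fraction of the storage of full GMRES. Yet this matrix has the eigenvalues of $-\Delta_h$, and an eigenvector matrix with condition number at most $t<6$.

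### 3.4 The size of the restart length

For $0<\rho\le1$ and $\kappa>1$, let $\mathcal W(\rho,\kappa)$ be the set of $2\pi$-periodic functions $W$ which are positive on $\mathbf R$, and holomorphic with $1/\kappa\le|W|\le\kappa$ in the strip $|\operatorname{Im}x|<\rho$.

**Theorem 3.10** *Let $d=1$.*

1. *There is $C(\kappa)$ such that, for every $W\in\mathcal W(\rho,\kappa)$ and every admissible discretization of $\mathcal A_W$, we have $k_*(A_h)\le e^{C(\kappa)/\rho}$ for all small $h$.*
2. *There is an absolute constant $\kappa_0$ with the following property. For every sufficiently small $\rho$ there is $W\in\mathcal W(\rho,\kappa_0)$ such that, for every admissible discretization of $\mathcal A_W$, we have $k_*(A_h)\ge e^{1/(7\rho)}$ for all small $h$.*

*Proof.* 1. By (3.5) and Cauchy's estimates, $H(K,2/\rho,i)$ holds for all $i$, with $K$ depending only on $\kappa$. Thus we may take $Y_i=2C_*i/\rho$.

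For $\operatorname{Re}\zeta\ge0$, let $\xi=\zeta+\frac12$ and $z=\xi^2-1$. The nonzero eigenvalues of $-d^2/dx^2$ are at least 1, so (3.4) gives $\Gamma(z)\le2\kappa/|\xi|$. Since $|z|\le5|\xi|^2$, we have $1+|z|\Gamma(z)\le12\kappa|\xi|$. For imaginary $\zeta$, we also have $|z|=|\xi-1||\xi+1|\ge|\zeta|^2$.

Suppose that no polynomial of degree at most $2m$ is positive. Then Lemma 3.5 applies to $G(\zeta)=F_m(z)/(12\kappa\xi)$. At $\zeta=\frac12$ we have $z=0$, so
$$\frac1{12\kappa}\le\exp\Bigl(-\frac{\rho\log m}{4eC_*}\Bigr).$$
Hence a positive polynomial of degree at most $2m$ exists as soon as $\log m>4eC_*\log(12\kappa)/\rho$. Theorem 2.4 then gives $k_*(A_h)\le4m+2$ for small $h$.

2. Let $\sigma=2\rho$ and $J=\lfloor e^{1/(3\sigma)}\rfloor$. Below, $o(1)$ refers to $\sigma\to0$. Let
$$\varphi(x)=\frac1{2\sigma\cosh(\pi x/2\sigma)},\qquad \chi(x)=(\varphi*\varphi)(x)=\frac{x}{2\sigma^2\sinh(\pi x/2\sigma)}.$$
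The Fourier transform of $\varphi$ is $1/\cosh(\sigma\xi)$, and $\varphi(x)=\frac12[\chi(x+\mathrm i\sigma)+\chi(x-\mathrm i\sigma)]$. The functions $\varphi$ and $\chi$ are bounded by $C\sigma^{-1}e^{-|\operatorname{Re}x|/\sigma}$ for $|\operatorname{Im}x|\le\sigma/2$ and $|\operatorname{Im}x|\le3\sigma/2$, respectively.

We insert the zeros required by Lemma 3.7 by means of
$$\Theta(x)=\prod_{l\in\mathbf Z,\ l\ne0}\tanh^{2J}\frac{\pi(x-l\pi/2)}{8\sigma}.$$
In the strip $|\operatorname{Im}x|<2\sigma$, each factor has modulus at most 1, and $\Theta$ is holomorphic and even. Since $\frac\pi4(\frac\pi2-1)>0.44$, we have there
$$|1-\Theta(x)|\le CJe^{-0.44/\sigma}=o(1)\qquad(|\operatorname{Re}x|\le1).$$

Define the real even function
$$\psi(x)=\tfrac12\bigl[(\chi\Theta)(x+\mathrm i\sigma)+(\chi\Theta)(x-\mathrm i\sigma)\bigr].$$
Its Fourier transform is $\cosh(\sigma\xi)$ times that of $\chi\Theta$. Thus $\varphi*\psi=\chi\Theta$, which has the required zeros. The bounds on $\chi$ and $\Theta$ show that $\psi-\varphi$ has $L^1$ norm $o(1)$ on horizontal lines, uniformly for $|\operatorname{Im}x|\le\rho$.

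It remains to bound $W=y/u$, where $u=U*\varphi$ and $y=Z*\psi$. We have $(\operatorname{sign}*\varphi)(x)=s(x/\sigma)$, where
$$s(w)=\frac4\pi\arctan\tanh\frac{\pi w}4 .$$
On $|\operatorname{Im}w|\le\frac12$, this function is bounded, satisfies $|\operatorname{Re}s|<1$ and tends to $\pm1$ at the two ends. Its only zero there is a simple zero at the origin.

Let $\bar U_l,\bar Z_l$ be the means of the one-sided limits of $U,Z$ at $l\pi/2$. Uniformly for $|\operatorname{Re}x-l\pi/2|\le\pi/4$ and $|\operatorname{Im}x|\le\rho$,
$$u=\bar U_l+\tfrac12U_l\,s(w)+o(1),\qquad y=\bar Z_l+\tfrac12Z_l\,s(w)+o(1),\qquad w=\frac{x-l\pi/2}\sigma .$$

**(Case 1)** $l$ is odd. Then $u$ and $y$ are bounded, and their real parts have the same sign and modulus at least $1-o(1)$.

**(Case 2)** $l$ is even. Then $\bar U_l=\bar Z_l=0$, and both error terms vanish at $w=0$ by oddness. Their quotients by $s(w)$ are therefore holomorphic. These quotients are $o(1)$ for $|w|\ge\frac14$, and hence everywhere by the maximum principle. Thus $W$ is holomorphic, and $W=Z_l/U_l+o(1)=t^{\pm1}+o(1)$.

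Hence $W\in\mathcal W(\rho,\kappa_0)$ for small $\rho$, with an absolute constant $\kappa_0$. Lemma 3.7 and Theorem 2.5 give $k_*(A_h)>\lfloor J/2\rfloor$ for small $h$. Finally, $\lfloor J/2\rfloor\ge e^{1/(7\rho)}$ for small $\rho$. □

## 4 Examples

### 4.1 Periodic boundary condition

Let $p=1$ and $c=0$. By the strong maximum principle, $\mathcal N(\mathcal A)$ consists of the constants. The equation $\mathcal Au=1$ has no solution, since $\mathcal Au\le0$ at a minimum of $u$. Thus (1.3) always holds.

The schemes (2.2) with $c_h=0$ annihilate constants, so they satisfy (D4) by the Remark in Section 2.2. Theorem 3.6 therefore gives the following.

**Corollary 4.1** *For every scalar periodic convection-diffusion operator (1.2) with $c=0$ and analytic coefficients, there is $k$ such that GMRES($k$) converges, for central and for one-sided differences of the form (2.2), on all sufficiently fine uniform meshes.*

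For example, let $\mathcal Au=-u''+\beta\sin x\,u'$. Then $\mathcal N(\mathcal A^*)$ is spanned by $e^{\beta\cos x}$, so all odd functions lie in $\mathcal R(\mathcal A)$. The form
$$(\mathcal Au,u)=\int_0^{2\pi}\Bigl(u'^2-\frac\beta2u^2\cos x\Bigr)dx$$
equals $\pi$ for $u=\sin x$, and $\pi(2-\beta/4)$ for $u=\sin x+\frac12\sin2x$.

Hence, for $\beta>8$ and small $h$, $M(A_h)$ is indefinite in $\mathcal R(A_h)$. Theorem 2.1 then says nothing about GMRES($k$), and shows that every GCR($k$) fails for some consistent right hand side. Nevertheless, GMRES with a fixed restart length converges, and so does GCR with a fixed polynomial preconditioner.

### 4.2 Neumann boundary condition

Theorem 3.6 does not cover the Neumann problem for $u''+\beta u'=f$ on $(0,1)$ with constant $\beta$. For that example, definiteness in the range is examined in [9] for orders $n\le4$. We note that it holds for all $n$ when the mesh resolves the convection.

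Here $h=1/(n-1)$ and $\epsilon=\beta h/2$. The tridiagonal matrix $h^2A$ has first row $(-1,1)$, interior rows $(1-\epsilon,-2,1+\epsilon)$ and last row $(1,-1)$.

**Theorem 4.2** *If $n\ge2$ and $|\beta|h<2$, then $M(A)$ is negative definite in $\mathcal R(A)$.*

*Proof.* The case $\epsilon=0$ is clear. Reversing the order of the unknowns if necessary, let $0<\epsilon<1$. With $g_i=u_{i+1}-u_i$,
$$-h^2(Au,u)=\|g\|^2-\epsilon u_{n-1}u_n+\epsilon u_1u_2 .$$

Let $q=(1+\epsilon)/(1-\epsilon)$. As computed in [9], $\mathcal R(A)^\perp$ is spanned by the vector with $y_1=1$, $y_i=q^{i-2}/(1-\epsilon)$ for $1<i<n$, and $y_n=q^{n-2}$. Let $S_i=y_1+\dots+y_i$. For $i\le n-2$,
$$\epsilon S_i=\epsilon+\tfrac12(q^{i-1}-1)\le q^{i-1}=(1-\epsilon)y_{i+1},$$
so that $S_i\le(1-\epsilon)S_{i+1}$. Hence
$$\sum_{i\le n-2}(S_i/S_n)^2\le\sum_{j\ge1}(1-\epsilon)^{2j}\le\frac1{2\epsilon}.$$

If $u\in\mathcal R(A)$, then $u_n=\sum_{i<n}(S_i/S_n)g_i$. Since $|S_{n-1}/S_n-\frac12|\le\frac12$, the Cauchy–Schwarz inequality gives
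$$u_{n-1}u_n\le\bigl(u_n-\tfrac12g_{n-1}\bigr)^2\le\Bigl(\frac1{2\epsilon}+\frac14\Bigr)\|g\|^2 .$$
Also $u_1u_2\ge-g_1^2/4$. Thus $-h^2(Au,u)\ge\frac12(1-\epsilon)\|g\|^2$. Since all $y_i>0$, $g=0$ implies $u=0$. □

## 5 Concluding remark

For admissible discretizations of periodic elliptic operators, the condition $\mathcal R(\mathcal A)\cap\mathcal N(\mathcal A)=\{0\}$ guarantees a mesh-independent restart length throughout a class $\mathcal C\{\mu\}$ exactly when that class is quasi-analytic. The reason is that a stagnating function inherits the regularity of the coefficients. General boundary conditions, unstructured meshes and the sharpness of the rate (2.4) have not been treated here.

## References

[1] Blechta, J.: Stability of linear GMRES convergence with respect to compact perturbations. SIAM J. Matrix Anal. Appl. **42**, 436–447 (2021)

[2] Brown, P.N., Walker, H.F.: GMRES on (nearly) singular systems. SIAM J. Matrix Anal. Appl. **18**, 37–51 (1997)

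[3] Carleman, T.: Les fonctions quasi analytiques. Gauthier-Villars, Paris, 1926

[4] Chen, H., Greif, C.: GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin. arXiv:2505.07156 (2025)

[5] Crouzeix, M., Greenbaum, A.: Spectral sets: numerical range and beyond. SIAM J. Matrix Anal. Appl. **40**, 1087–1101 (2019)

[6] Eisenstat, S.C., Elman, H.C., Schultz, M.H.: Variational iterative methods for nonsymmetric systems of linear equations. SIAM J. Numer. Anal. **20**, 345–357 (1983)

[7] Faber, V., Joubert, W., Knill, E., Manteuffel, T.: Minimal residual method stronger than polynomial preconditioning. SIAM J. Matrix Anal. Appl. **17**, 707–729 (1996)

[8] Grcar, J.F.: Operator coefficient methods for linear equations. Report SAND89-8691, Sandia National Laboratories, 1989

[9] Hayami, K., Sugihara, M.: A geometric view of Krylov subspace methods on singular systems. NII Technical Report NII-2009-007E, National Institute of Informatics, Tokyo, 2009

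[10] Hörmander, L.: The Analysis of Linear Partial Differential Operators I, 2nd edition. Springer, Berlin, 1990

[11] Kotake, T., Narasimhan, M.S.: Regularity theorems for fractional powers of a linear elliptic operator. Bull. Soc. Math. France **90**, 449–471 (1962)

[12] Nelson, E.: Analytic vectors. Ann. of Math. **70**, 572–615 (1959)

[13] Nguyen, H.Q., Cools, K., Le, C.V.: Convergence of GMRES for preconditioned weakly T-coercive operator equations with an application to operator preconditioning. arXiv:2612.08715 (2026)

[14] Nussbaum, A.E.: Quasi-analytic vectors. Ark. Mat. **6**, 179–191 (1965)

[15] Saad, Y., Schultz, M.H.: GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. SIAM J. Sci. Stat. Comput. **7**, 856–869 (1986)

[16] Simoncini, V., Szyld, D.B.: New conditions for non-stagnation of minimal residual methods. Numer. Math. **109**, 477–487 (2008)

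[17] Zavorin, I., O'Leary, D.P., Elman, H.: Complete stagnation of GMRES. Linear Algebra Appl. **367**, 165–183 (2003)

[18] Zítko, J.: Generalization of convergence conditions for a restarted GMRES. Numer. Linear Algebra Appl. **7**, 117–131 (2000)
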